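# Adaptive Identification with Limited Memory: The Exact Price of Recursion for Saturated and General Monotone Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much an adaptive algorithm loses by not keeping its data. We consider stochastic regression models under arbitrary feedback, observed through a known monotone characteristic $G$ such as a saturation. There are three main contributions. (i) We introduce an index $\kappa(G)\in[0,1]$ that measures how abruptly $G$ leaves a flat stretch. We prove that the best regret exponent attainable in all dimensions with $O(n^\beta)$ bits of memory is exactly $\min\{\kappa(G)/2,\,1-\beta\}$. With the whole data record, the regret is logarithmic. (ii) We deduce a dichotomy. For sub-polynomial regret, either an arbitrarily small power of $n$ bits suffices, or nearly the whole record must be stored. A saturation followed by measurement noise is of the second kind. (iii) For that system we find the excitation needed for consistent estimation. Logarithmic growth is the benchmark off-line, but with $O(n^\beta)$ bits the critical growth is $n^{\min\{1/2,\,1-\beta\}}$. The lower bounds hold for all randomized algorithms, with bounded deterministic regressors known in advance.

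## I. Introduction

An adaptive algorithm updates a small state with each observation and then discards the observation. In linear regression this costs nothing, since recursive least squares reproduces the off-line estimate and inherits its consistency under the weak excitation condition of Lai and Wei [2]. This paper asks what it costs when the output passes through a nonlinear sensor. Three lines of work bear on the question.

First, there is a recursive theory for binary and saturated observations. Following [3], Zhang and Guo [1] constructed a two-step quasi-Newton algorithm with logarithmic regret that is consistent under the Lai–Wei condition; see also [4]. Their key assumption is that the mean response $G$ of the sensor has slope bounded away from zero. It holds when Gaussian noise enters before the saturation. It fails when the noise enters after the saturation, and it fails for a binary sensor whose noise density has a gap. Extending the theory to more complicated models, including neural networks, is left open in [1]. Without the slope assumption, gradient algorithms give the slow rate that corresponds to regret $\sqrt n$ [5]. In the absence of noise, a single ReLU can be learned with bounded regret [6].

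Second, there are algorithms that keep all the data. Nonlinear least squares covers very general feedback systems [7], and exponential weighting gives logarithmic regret for Lipschitz parametric models [8]. So the slope assumption is not needed for statistical reasons.

Third, there are lower bounds on memory. They are known for hide-and-seek problems [9], parities [10]–[12], planted structures [13], and other noisy or high-dimensional learning problems [14], [15]. In these results the problem itself grows with the memory, whereas in identification the model is fixed and only the data length grows. Fixed-dimensional bounds are known for sketching logistic and hinge losses on worst-case data [16], [17].

To our knowledge, this leaves three basic questions open. a) For which sensors can a recursive algorithm compete with one that keeps the data? b) When it cannot, what is the best performance for a given memory? c) How much excitation does recursive estimation through a saturation require? We answer them at the level of exponents.

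- For every locally Lipschitz monotone $G$, the critical regret exponent with $O(n^\beta)$ bits is $\min\{\kappa(G)/2,1-\beta\}$. The first term is attained by a new test-and-cut algorithm, and the second by storing a random subsample. No algorithm beats the better of the two.
- The condition $\kappa(G)=0$ is the exact replacement for the slope assumption. If it fails, sub-polynomial regret in all dimensions requires nearly linear memory.
- For a saturation followed by noise, the critical excitation exponent is $\min\{1/2,1-\beta\}$. Polynomial regret is unavoidable for small memory with as few as three parameters.

Several tools are borrowed. Shallow ellipsoid cuts were used with noisy feedback in [18]. The analysis of Algorithm 2 is a standard exponential-weights argument [8], and the idea of a second estimation step comes from [1]. Lemma 1 is a variant of the level-$k$ inequality [19], and Lemma 2 adapts a decomposition of Forbes and Kelley [20]. Proposition 1 combines the ideas of [9] and [16].

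Section II formulates the problem and gives the algorithms. Section III states the results, Section IV proves them, and Section V concludes.

## II. Problem Formulation

Consider the model
$$y_k=G(\phi_k^\top\theta)+w_k,\qquad k=1,2,\dots,\tag{1}$$
where $\theta\in\mathbb R^m$ is unknown, $\phi_k$ is the regressor and $w_k$ is the noise. The main example is the saturation $S(x)=\max\{0,\min\{x,1\}\}$.

### A. Notations and Assumptions

**Notations.** For an interval $I=[x,x']$, let $|I|=x'-x$ and $G(I)=G(x')-G(x)$. Two intervals are *adjacent* if they meet only in a common endpoint. Total variation distance is denoted by $\mathrm{TV}$. The letter $N$ denotes a large block length, and $L=\log N$ is its natural logarithm. Positive constants $c,C$ do not depend on $N$ and may change from line to line. A quantity is *negligible* if it tends to zero faster than every power of $1/N$.

**Assumption 1.** For a filtration $\{\mathcal F_k\}$, $\phi_k$ is $\mathcal F_{k-1}$-measurable and $\|\phi_k\|\le1$. Moreover $\|\theta\|\le M$ for a known $M$.

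**Assumption 2.** The function $G:\mathbb R\to\mathbb R$ is known, non-decreasing and locally Lipschitz.

**Assumption 3.** The noise $w_k$ is $\mathcal F_k$-measurable, and $\mathbb E[e^{tw_k}\mid\mathcal F_{k-1}]\le e^{t^2/2}$ for all real $t$.

The lower bounds use deterministic regressors and observations that are independent given $\theta$, with one of two standard laws:

- *Normal observations:* $w_k\sim N(0,1)$.
- *Binary observations:* $0<G<1$ and $y_k\in\{0,1\}$.

Both satisfy Assumption 3. In either case $P_g$ denotes the law of an observation with mean $g$.

**Remark 1.** With fixed thresholds and i.i.d. noise $e_k$ before the sensor, the model of [1] has the form (1). In particular, the binary sensor $y_k=1\{\phi_k^\top\theta+e_k>0\}$ gives binary observations with $G(x)=P(e_k>-x)$, provided $e_k$ has a locally bounded density and is unbounded on both sides.

**Definition 1.** An algorithm *with $B_k$ bits* has a fixed initial state $W_0$ and the form
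$$W_k=F_k(W_{k-1},\phi_k,y_k,\xi)\in\{0,1\}^{B_k},\qquad \hat y_k=F_k'(W_{k-1},\phi_k,\xi),\qquad\hat\theta_k=F''_k(W_k,\xi).$$
The maps are arbitrary measurable maps, and $\xi$ is an independent random seed. The accumulated regret is
$$\mathcal R_n=\sum_{k=1}^n\big(G(\phi_k^\top\theta)-\hat y_k\big)^2 .$$

Only the stored state is charged, and computation is free. A fixed number of registers kept to polynomial range and precision amounts to $O(\log k)$ bits.

**Definition 2.** Let
$$\omega_R(\rho,\tau)=\sup\{G(J):\ I,J\subset[-R,R]\text{ adjacent},\ G(I)\le\rho,\ |J|\le\tau|I|\}.$$
The *abruptness index* of $G$ is
$$\kappa(G)=\sup_{R>0,\ a>0}\ \limsup_{\rho\downarrow0}\frac{\log^+\big(\omega_R(\rho,\rho^a)/\rho\big)}{\log(1/\rho)}\in[0,1].\tag{2}$$

Thus $\kappa$ is large when a stretch on which $G$ barely rises borders a much shorter one on which it rises far more. Appendix I computes the following values.

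| Characteristic $G$ | $\kappa(G)$ |
|---|---|
| Slope locally bounded away from zero, as in [1] | $0$ |
| Infinitely differentiable, flat pieces allowed | $0$ |
| $x^r$ for $x\ge0$ and $-(-x)^s$ for $x<0$, with $1\le r\le s$ | $1-r/s$ |
| Saturation, ReLU, dead zone | $1$ |

### B. Algorithms

The first algorithm keeps a convex set containing $\theta$. It groups the samples by direction and by the shape of $G$ near their predicted value. It cuts the set when the residuals of some group become significant.

**Algorithm 1 (test and cut).** Fix $a\in(0,1)$ and put $t_0=1/(6m)$. The algorithm restarts on each block $N\le k<2N$, where $N$ is a power of two. Put $\tau=N^{-a}$. If $\tau>t_0/6$, predict $G(0)$ throughout the block. Otherwise let $K$ be the ball of radius $M+1$ about the origin, and proceed in rounds. In each round, $\{\bar\theta+Az:\|z\|\le1\}$, with $A$ symmetric positive definite, is the ellipsoid of least volume containing $K$.

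*Step 1.* Round $\phi_k$ to a point $\bar\phi_k$ of an $N^{-2}$-net of the unit ball, and predict $\hat y_k=G(\bar\phi_k^\top\bar\theta)$. Put $s_k=\|A\bar\phi_k\|$, and ignore the sample if $s_k<1/N$.

*Step 2.* Let $v_k=A\bar\phi_k/s_k$ be the direction of the sample. Put the sample in the class of the first stored representative whose direction is within $\tau$ of $v_k$. If there is none, $\bar\phi_k$ becomes the representative of a new class.

*Step 3.* For $\sigma=\pm1$ define
$$g_k^\sigma(t)=\sigma\big[G(\bar\phi_k^\top\bar\theta+\sigma ts_k)-G(\bar\phi_k^\top\bar\theta-\sigma t_0s_k)\big].$$
Each class has one test for every triple $(\sigma,t,\rho)$ with
$$t\in\tau\mathbb Z\cap[-1,1],\qquad\rho\in\{0\}\cup\{2^jN^{-1/2}:0\le j\le L\}.$$
The test accepts a sample of its class if $g_k^\sigma(t)\ge\rho$. It stores the number $n'$ of accepted samples and the sum $T$ of their residuals $\sigma[y_k-G(\bar\phi_k^\top\bar\theta-\sigma t_0s_k)]$, each rounded to a multiple of $N^{-2}$.

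*Step 4.* If $T>L\sqrt{n'}$ for some test, take the first such test, with representative $\bar\phi$ and sign $\sigma$. Intersect $K$ with
$$\{\vartheta:\ \sigma\bar\phi^\top(\vartheta-\bar\theta)\ge-3t_0\|A\bar\phi\|\}.\tag{3}$$
Erase all classes and tests, and start a new round.

The set $K$ is stored as the list of pairs $(\bar\phi,\sigma)$. It always has interior, since $\bar\theta$ is interior to $K$ and satisfies (3) strictly. If $|y_k|>N$ or the number of rounds exceeds $L^2$, predict $G(0)$ for the rest of the block.

**Algorithm 2 (thinning).** Fix $b\in[0,1)$. At time $k$, toss a coin with success probability $k^{-b}$. The coin is $\mathcal F_k$-measurable and independent of $(\mathcal F_{k-1},y_k)$. On success, store $(\phi_k,y_k)$ rounded to precision $k^{-3}$, provided $|y_k|\le k$ and fewer than $2k^{1-b}/(1-b)$ samples are stored. Predict the mean of $G(\phi_k^\top\vartheta)$ under the density on $\|\vartheta\|\le M+1$ proportional to
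$$\exp\Big\{-\tfrac14\sum_{\text{stored }j<k}\big(\bar y_j-G(\bar\phi_j^\top\vartheta)\big)^2\Big\}.$$

For $G=S$, a second step turns predictions $\hat y_k\in[0,1]$ into estimates.

**Algorithm 3 (regression on the predictions).** Put $\hat\mu_k=\min\{\hat y_k,1-\hat y_k\}$. Update the coefficients of
$$Q_n(\vartheta)=\sum_{k\le n}\hat\mu_k^2(\hat y_k-\phi_k^\top\vartheta)^2,$$
rounding them at time $k$ to multiples of $k^{-2}$. Let $\hat\theta_n$ minimize the stored quadratic over $\|\vartheta\|\le M$. This takes $O(\log n)$ extra bits.

## III. Main Results

For $0<\beta\le1$, put
$$\alpha(G,\beta)=\min\{\kappa(G)/2,\ 1-\beta\}.$$

### A. The optimal regret

**Theorem 1.** Let Assumptions 1–3 hold.

(a) Algorithm 1 uses $O(n^{(m+2)a})$ bits, and $\mathcal R_n=O(n^{\kappa(G)/2+(m+1)a})$ a.s.

(b) Algorithm 2 uses $O(n^{1-b}\log n)$ bits, and $\mathcal R_n=O(n^b\log n)$ a.s.

Hence, for every $\gamma>\alpha(G,\beta)$, some algorithm with $O(n^\beta)$ bits has $\mathcal R_n=O(n^\gamma)$ a.s.

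No excitation is needed. The case $b=0$ gives logarithmic regret for every $G$ when all data are kept. The next theorem shows that the exponent $\alpha(G,\beta)$ cannot be improved.

**Theorem 2.** Let Assumption 2 hold, with normal or binary observations, and let $0<\gamma_0<\alpha(G,\beta)$. There are a dimension $m$, a deterministic sequence $\{\phi_k\}$ in the unit ball, and a compactly supported probability measure $\pi$ on $\mathbb R^m$ with the following property. For every algorithm with $O(n^\beta)$ bits and for $\pi$-almost every $\theta$,
$$\limsup_{n\to\infty}\ \mathcal R_n/n^{\gamma_0}=\infty\qquad\text{a.s.}\tag{4}$$

Call a pair $(\beta,\gamma)$ with $\gamma>0$ *achievable* if, for all $m$ and $M$, some algorithm with $O(n^\beta)$ bits has $\mathcal R_n=O(n^\gamma)$ a.s. whenever Assumption 1 holds. The two theorems give the following classification.

**Corollary 1.** For normal or binary observations, $(\beta,\gamma)$ is achievable if $\gamma>\alpha(G,\beta)$ and is not achievable if $\gamma<\alpha(G,\beta)$. In particular, exactly one of the following holds.

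1. $\kappa(G)=0$, and every pair of positive exponents is achievable.
2. $\kappa(G)>0$, and every achievable pair with $\gamma<\kappa(G)/2$ has $\beta\ge1-\gamma$.

**Remark 2.** For the saturation, $\alpha=\min\{1/2,1-\beta\}$. Memory below $\sqrt n$ therefore does not improve the exponent of gradient algorithms, and memory above $\sqrt n$ is best spent on raw samples. A network with output noise inherits this lower bound whenever it contains a saturated or ReLU neuron with enough inputs as a special case. The logarithmic regret of [1] thus cannot be extended to such networks by algorithms with logarithmic memory.

The dimension in Theorem 2 is fixed as $n\to\infty$, but it grows as $\gamma_0$ approaches $\alpha(G,\beta)$. A polynomial loss already occurs with three parameters.

**Proposition 1.** For $G=S$ and normal observations, the conclusion of Theorem 2 holds with $m=3$ whenever $0<\gamma_0<(1-5\beta)/6$.

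### B. The weakest excitation

Let $G=S$. We measure excitation by the unsaturated samples, weighted by their distance to saturation:
$$\lambda_n=\lambda_{\min}\Big\{\sum_{k\le n}\mu_k^2\phi_k\phi_k^\top\Big\},\qquad\mu_k=\min\{S(\phi_k^\top\theta),1-S(\phi_k^\top\theta)\}.$$

**Theorem 3.** Let $G=S$.

(a) Under Assumption 1, Algorithm 3 satisfies $\lambda_n\|\hat\theta_n-\theta\|^2=O(1+\mathcal R_n)$.

(b) Let the observations be normal. Fix a budget $B_n=O(n^\beta)$, an exponent $0<\gamma_0<\min\{1/2,1-\beta\}$, and $\zeta>0$. There are deterministic regressors in the unit ball and a compactly supported prior $\pi$, in a dimension depending only on $\beta$ and $\gamma_0$, such that
$$\lambda_n/n^{\gamma_0}\to\infty\quad\text{for $\pi$-almost every }\theta,$$
while every algorithm with $B_n$ bits has $P(\hat\theta_n\to\theta)\le\zeta$ when $\theta\sim\pi$.

**Remark 3.** Combine (a) with Theorem 1. With all data stored, $\log n=o(\lambda_n)$ gives strong consistency, as in [1], [2]. With $O(n^\beta)$ bits, $\lambda_n\ge n^\gamma$ suffices for any $\gamma>\min\{1/2,1-\beta\}$. By (b), this exponent is sharp.

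## IV. Proofs of the Main Results

### A. Proof of Theorem 1

*Part (a).* The directions of the representatives are $\tau$-separated, so a round has $O(\tau^{-m})$ classes. Each class has $O(L/\tau)$ tests of $O(L)$ bits, and the cuts take $O(L^3)$ bits. This gives the memory bound. By Lemma 4, all arguments of $G$ lie in $[-R,R]$, where $R=(m+1)(M+1)$.

Fix a block with $N$ large. Index the tests by round number, class number and $(\sigma,t,\rho)$. Whether a given test accepts sample $k$ is $\mathcal F_{k-1}$-measurable. By Assumption 3 and optional stopping, the probability that it accepts at least $n'$ samples, and that the first $n'$ have $|\sum w_k|>\frac12L\sqrt{n'}$, is at most $2e^{-L^2/8}$. There are polynomially many tests and values of $n'$. By the Borel–Cantelli lemma, in all but finitely many blocks no such deviation occurs and all $|y_k|\le N$. Consider such a block.

Suppose $\theta\in K$, and write $\theta=\bar\theta+Az$ with $\|z\|\le1$. For a fixed sign $\sigma$, put $t_k=\sigma v_k^\top z$ and $g_k=g_k^\sigma$. The function $g_k$ is non-decreasing and $g_k(-t_0)=0$. The stored residual equals $g_k(t_k)+\sigma w_k+O(N^{-2})$. Hence every test with $n'\ge1$ satisfies
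$$\Big|T-\sum_{\text{accepted}}g_k(t_k)\Big|<L\sqrt{n'}.\tag{5}$$

We first bound the number of rounds. If a test triggers a cut, then by (5) some accepted sample has $g_k(t_k)>0$, and so $t_k>-t_0$. The direction $v$ of its representative then satisfies $\sigma v^\top z>-2t_0$. Since $\|A\bar\phi\|\ge1/N$, the half-space (3) contains the ball of radius $t_0/N$ about $\theta$. By induction, $K$ always contains this ball. As $3t_0=1/(2m)$, Lemma 4 shows that each cut reduces the volume of the ellipsoid by a fixed factor. There are therefore $O(L)$ rounds.

We next bound the regret in one round. Ignored samples, the last sample of the round, and the rounding of regressors together contribute $O(1)$. We leave them out. Every other sample has $t_k\ge0$ for one of the two signs. For that sign,
$$|G(\bar\phi_k^\top\theta)-\hat y_k|=g_k(t_k)-g_k(0)\le g_k(t_k).$$
So it suffices to bound $\sum g_k(t_k)^2$ over a class, for a sign such that some sample of the class has $t_k\ge0$.

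Let $v$ be the direction of the class, and let $t$ be the largest multiple of $\tau$ not exceeding $\sigma v^\top z-\tau$. Since $\sigma v^\top z\ge-\tau$, all samples of the class satisfy
$$-t_0/2\le-3\tau\le t\le t_k\le t+3\tau.\tag{6}$$
In particular $g_k(t_k)\ge g_k(t)\ge0$.

For a level $\rho$, put $\bar\rho=\max\{\rho,N^{-1/2}\}$. The test $(\sigma,t,\rho)$ has not triggered a cut, so (5) gives
$$n'\rho\le\sum_{\text{accepted}}g_k(t_k)\le2L\sqrt{n'}.$$
Together with $n'\le N$, this yields $\sqrt{n'}\le2L/\bar\rho$. Therefore
$$\sum_{\text{accepted}}g_k(t_k)\le4L^2/\bar\rho.\tag{7}$$

Assign to each sample the largest level $\rho$ with $g_k(t)\ge\rho$. The top level tends to infinity with $N$, while $g_k$ is bounded, so $g_k(t)<2\bar\rho$. The intervals $[-t_0,t]$ and $[t,t_k]$ correspond to adjacent intervals $I$ and $J$ in the argument of $G$. We have $G(I)\le2\bar\rho$, and $|J|\le(6\tau/t_0)|I|$ by (6). Hence
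$$g_k(t_k)\le\Omega_N\bar\rho,\qquad\Omega_N:=2+\sup_{\rho\ge N^{-1/2}}\frac{\omega_R(2\rho,6\tau/t_0)}{\rho}.\tag{8}$$
By (7) and (8), the samples assigned to one level contribute at most $4L^2\Omega_N$. Summing over levels, signs, classes and rounds, the regret of the block is
$$O(\Omega_N\tau^{-m}L^4).$$

Finally, $6\tau/t_0\le(2\rho)^a$ for $\rho\ge N^{-1/2}$ and large $N$. By (2), $\omega_R(2\rho,(2\rho)^a)\le(2\rho)^{1-\kappa-a}$ for all $\rho$ below a fixed constant. For larger $\rho$, the ratio in (8) is bounded. Thus $\Omega_N=O(N^{(\kappa+a)/2})$, and summing over blocks proves (a).

*Part (b).* The memory bound is built into the algorithm. Let $\Pi_k$ be the measure that would be used at time $k$ if every successful toss led to exact storage. Almost surely only finitely many successes are rejected, by the strong law and Assumption 3. The rounding errors in the exponent are summable, uniformly in $\vartheta$. So the measure actually used has a density with respect to $\Pi_k$ that is almost surely bounded uniformly in $k$. Put
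$$\Delta_k(\vartheta)=G(\phi_k^\top\vartheta)-G(\phi_k^\top\theta),\qquad V_k=\int\Delta_k^2\,d\Pi_k.$$
Jensen's inequality gives $\mathcal R_n=O(\sum_{k\le n}V_k)$. Define
$$Z_n=\int_{\|\vartheta\|\le M+1}\exp\Big\{-\tfrac14\sum_{\text{successes }k\le n}(\Delta_k^2-2w_k\Delta_k)\Big\}d\vartheta.$$
Since $\Delta_k$ is bounded, Assumption 3 gives
$$\mathbb E[Z_k/Z_{k-1}\mid\mathcal F_{k-1}]\le1-k^{-b}\int(1-e^{-\Delta_k^2/8})\,d\Pi_k\le e^{-ck^{-b}V_k}.$$
So $Z_n\exp\{c\sum_{k\le n}k^{-b}V_k\}$ is a non-negative supermartingale, and is almost surely bounded. On the ball $\|\vartheta-\theta\|\le n^{-2}$, the exponent in $Z_n$ is $O(1)$ a.s. Hence $1/Z_n=O(n^{2m})$. It follows that $\sum_{k\le n}k^{-b}V_k=O(\log n)$, which proves (b). ∎

### B. Three lemmas on limited memory

Let $Y_1,\dots,Y_N$ be independent, with expectation $\mathbb E_0$, and let $\pi$ be a probability measure on a parameter space. Let $u_i(\theta,y)$ be measurable, with $|u_i|\le1$ and $\mathbb E_0u_i(\theta,Y_i)=0$. For an index set $H$, put $u_H(\theta,y)=\prod_{i\in H}u_i(\theta,y_i)$, and let
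$$U_{j,t}=\sum_{H\subset\{1,\dots,t\},\ |H|=j}u_H(\theta,Y).$$
We say that *condition $(D,\nu)$* holds if
$$\int u_H(\theta,y)^2d\pi\le\nu^j,\qquad\Big|\int u_H(\theta,y)u_{H'}(\theta,y')\,d\pi\Big|\le(\nu/N)^j\tag{9}$$
for all $1\le j\le D$, all sets $H\ne H'$ of size $j$, and all $y,y'$.

**Lemma 1.** Assume condition $(D,\nu)$. If $W$ is a function of $Y$ with at most $2^B$ values, where $B\ge2$, then
$$\int\mathbb E_0\big(\mathbb E_0[U_{j,t}\mid W]\big)^2d\pi\le8(B\nu)^j,\qquad1\le j\le D,\quad t\le N.$$

*Proof.* For each value $w$, choose a unit vector $\psi_w\in L^2(\pi)$ in the direction of $\mathbb E_0[U_{j,t}\mid W=w]$. Put $X_w=\int\psi_wU_{j,t}\,d\pi$. The left side equals $\mathbb E_0(\mathbb E_0[X_W\mid W])^2$, which is at most
$$\mathbb E_0X_W^2\le\Big(\sum_w\mathbb E_0|X_w|^B\Big)^{2/B}\le4\max_w\|X_w\|_{L^B}^2.$$

Fix $w$, and write $X_w=\sum_Hf_H(Y)$ with $f_H(y)=\int\psi_wu_H(\theta,y)\,d\pi$. Choose any point $y^H$ for each $H$. By (9), the Gram matrix of the functions $u_H(\cdot,y^H)$ has absolute row sums at most $2\nu^j$. Hence $\sum_Hf_H(y^H)^2\le2\nu^j$. The points were chosen separately for each $H$, so
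$$\sum_H\|f_H\|_\infty^2\le2\nu^j.$$

Each $f_H$ depends only on the variables in $H$ and has mean zero in each of them. Every such sum satisfies
$$\Big\|\sum_Hf_H\Big\|_{L^B}^2\le(B-1)^j\sum_H\|f_H\|_\infty^2.$$
To see this, group the sets by their largest element $i$. The groups are martingale differences, so Lemma 5 applies. Given $Y_i$, the $i$th group is a sum of the same type with $j-1$ in place of $j$, and the claim follows by induction. The three displays prove the lemma. ∎

A *$B$-bit machine* is a recursion $W_i=F_i(W_{i-1},Y_i)$ with a fixed initial state and at most $2^B$ states at each time. Let $\mathcal L_0(W_t)$ be the law of $W_t$ under $\mathbb E_0$. Let $\mathcal L_\theta(W_t)$ be its law when $Y$ has density $\prod_i(1+u_i(\theta,y_i))$.

**Lemma 2.** Under condition $(D,\nu)$, every $B$-bit machine with $B\ge2$ satisfies, for all $t\le N$,
$$\int\mathrm{TV}\big(\mathcal L_\theta(W_t),\mathcal L_0(W_t)\big)d\pi\le2\sum_{j=1}^D(B\nu)^{j/2}+2N(B\nu)^{D/2}.$$

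*Proof.* Expand the density, and group the sets with more than $D$ elements by their $(D+1)$st smallest element:
$$\prod_{i\le t}(1+u_i)=1+\sum_{j=1}^DU_{j,t}+\sum_{i\le t}U_{D,i-1}\,u_i\prod_{l=i+1}^t(1+u_l).$$
Multiply by $f(W_t)$, where $|f|\le1$, and apply $\mathbb E_0$. Given $Y_1,\dots,Y_{i-1}$, the conditional expectation of $u_i\prod_{l=i+1}^t(1+u_l)f(W_t)$ depends only on $W_{i-1}$ and $\theta$. It has modulus at most one, because the product is a probability density. Taking the supremum over $f$ gives
$$2\,\mathrm{TV}\le\sum_{j=1}^D\mathbb E_0\big|\mathbb E_0[U_{j,t}\mid W_t]\big|+\sum_{i\le t}\mathbb E_0\big|\mathbb E_0[U_{D,i-1}\mid W_{i-1}]\big|.$$
Integrate over $\theta$, and use the Cauchy–Schwarz inequality and Lemma 1. ∎

We will need bounded likelihood ratios. Fix a baseline mean $g_0$, which in the binary case stays in a compact subset of $(0,1)$. Let $|r|\le L^{-2}$. For binary observations, put $\ell(r,\cdot)=dP_{g_0+r}/dP_{g_0}-1$. For normal observations, multiply this function by $1\{|y-g_0|\le L\}$ and then subtract its $P_{g_0}$-mean. In both cases
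$$|\ell(r,y)|\le CL|r|,\qquad\int\ell(r,y)\,dP_{g_0}(y)=0.\tag{10}$$
By the Gaussian tail bound, replacing $P_{g_0+r}$ by $(1+\ell(r,\cdot))P_{g_0}$ in $N$ observations causes a negligible change in total variation.

The next lemma hides a signal in a thin tube around a random subspace. Fix $\beta,\gamma,\varepsilon>0$ with $\beta+\gamma+\varepsilon\le1$, and an integer $p\ge1$. Put
$$D=\lceil8/\varepsilon\rceil,\qquad d=2D+\lceil8p(2D+2)/\varepsilon\rceil,\qquad\eta=N^{-\varepsilon/(8p)}.$$
Call points $x_1,\dots,x_N$ in the unit ball of $\mathbb R^d$ *spread* if each is at distance at least $\eta$ from the span of any $2D$ others. Independent uniform points fail to be spread with probability at most $CN^{2D+1}\eta^{d-2D}\le C/N$. Let $\Gamma$ be a $p\times d$ matrix with independent standard normal entries.

**Lemma 3.** Let the points be spread. Let $r:\mathbb R^p\to[-\delta,\delta]$ be measurable and vanish outside the ball of radius $h$, where
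$$N\delta^2h^p\le N^\gamma,\qquad h^p\le N^{-\gamma-\varepsilon},\qquad\delta\le L^{-2}.\tag{11}$$
Let $\mathcal L_\Gamma$ refer to independent observations $Y_i\sim P_{g_0+r(\Gamma x_i)}$, and $\mathcal L_0$ to $Y_i\sim P_{g_0}$. For each constant $B_0$ and all large $N$, every machine with at most $B_0N^\beta$ bits satisfies
$$\mathbb E_\Gamma\,\mathrm{TV}\big(\mathcal L_\Gamma(W_t),\mathcal L_0(W_t)\big)\le N^{-\varepsilon/5},\qquad t\le N.$$
The threshold on $N$ does not depend on $r$, the points or the machine.

*Proof.* We split the likelihood ratio into a smooth part, which is too weak to detect, and a rough part, which satisfies (9).

Choose a real Schwartz function $\chi$ on $\mathbb R^p$ whose Fourier transform takes values in $[0,1]$ and equals one on the unit ball. Put $\Lambda=\eta^{-2}$ and $\chi_\Lambda(z)=\Lambda^p\chi(\Lambda z)$. With convolution in $z$, define
$$\ell_0(z,y)=\ell(r(z),y),\qquad u=\ell_0-\ell_0*\chi_\Lambda.$$
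By (10), $u(z,\cdot)$ has mean zero, and
$$|\ell_0-u|\le CL\delta h^p\Lambda^p.$$
Since $\Lambda^p=N^{\varepsilon/4}$, (11) gives $|u|\le1/2$ for large $N$.

Put $u_i(\Gamma,y)=u(\Gamma x_i,y)$. Bound the relative entropy of each factor by its chi-square divergence. The relative entropy between the product laws with densities $\prod(1+\ell_0(\Gamma x_i,y_i))$ and $\prod(1+u_i)$ is then at most
$$CNL^2\delta^2h^{2p}\Lambda^{2p}\le CL^2N^{-\varepsilon/2}.$$
By Pinsker's inequality, we may use the second law at a cost of $CLN^{-\varepsilon/4}$ in total variation.

We now verify (9) with $\nu=N^{\gamma-1+\varepsilon/4}$. Put $Z_i=\Gamma x_i$. Because the points are spread, the law of $Z_i$ given at most $2D$ other $Z_l$ is normal with covariance $s^2I_p$, for some $s\ge\eta$. Its density is at most $\eta^{-p}$. By Plancherel's theorem, the conditional mean of $u(Z_i,y)^2$ is at most
$$\eta^{-p}\int\ell_0(z,y)^2dz\le CL^2\delta^2h^pN^{\varepsilon/8}\le\nu.$$
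Successive conditioning gives the first bound in (9).

For the second bound, pick $i\in H\setminus H'$ and condition on the other $Z_l$ with $l\in H\cup H'$. The Fourier transform of $u(\cdot,y)$ is bounded by a constant and vanishes on the ball of radius $\Lambda$. So the conditional mean of $u(Z_i,y)$ has modulus at most
$$C\int_{\|\xi\|\ge\eta^{-2}}e^{-\eta^2\|\xi\|^2/2}\,d\xi,$$
which is negligible. All remaining factors are fixed by the conditioning and bounded by one. Thus (9) holds for large $N$.

Finally, $B\nu\le N^{-\varepsilon/2}$ for large $N$. Lemma 2 gives the bound $2DN^{-\varepsilon/4}+2/N$, and adding the replacement errors proves the lemma. ∎

In the remaining proofs, $C_0$ is the median of $\|\Gamma\|$, and $\pi$ is the law of
$$\theta=(1,\Gamma^\top\Gamma)\quad\text{given }\|\Gamma\|\le C_0.$$
This conditioning at most doubles the bound of Lemma 3. Symmetric matrices carry the trace inner product, so $m=1+d(d+1)/2$. We construct uniformly bounded regressors. Scaling $\phi_k$ and $\theta$ by reciprocal constants then gives $\|\phi_k\|\le1$.

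For $\|\Gamma\|\le C_0$ and $0<t\le1$, consider the ellipsoid
$$E(t)=\{x:\ \|x\|^2+\|\Gamma x\|^2/t^2\le1\}.\tag{12}$$
It lies in the unit ball and contains the ball of radius $t/(1+C_0)$ about the origin. Since $\Gamma$ has rank at most $p$, its volume relative to the unit ball is $\det(I_d+\Gamma^\top\Gamma/t^2)^{-1/2}\ge ct^p$.

### C. Proof of Theorem 2

Choose $\gamma_0<\gamma_1<\gamma<\alpha(G,\beta)$. Then choose $\varepsilon>0$ with $\beta+\gamma+\varepsilon\le1$ and $\kappa':=2\gamma+3\varepsilon<\kappa(G)$. By (2), there are $R,a>0$ and arbitrarily small $\rho$ for which some adjacent $I,J\subset[-R,R]$ satisfy
$$G(I)\le\rho,\qquad|J|\le\rho^a|I|,\qquad G(J)\ge\rho^{1-\kappa'}.$$
Fix an integer $p>4/a$. This determines $m$ and $\pi$.

*Step 1: one hard block.* Take such a $\rho$, and put $N=\lfloor\rho^{-2/(1+\varepsilon)}\rfloor$. For small $\rho$,
$$N\rho^2\le N^{-\varepsilon},\qquad NG(J)^2\ge cN^{\kappa'-\varepsilon}\ge N^{2\gamma+\varepsilon}.\tag{13}$$
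Let $x_*$ be the common endpoint of $I$ and $J$, and put $g_0=G(x_*)$. Let $\sigma=1$ if $J$ lies to the right of $I$, and $\sigma=-1$ otherwise.

The function $f(t)=|G(x_*+\sigma t|J|)-g_0|$ is non-decreasing for $t\ge0$. It satisfies $f(1)\ge N^{-1/2}$ and $f(L+2)\le CL\rho^a\le L^{-2}$. Since $2^LN^{-1/2}>1$, there is an integer $1\le j\le\lceil L\rceil$ with $f(j+1)\le2f(j)$. Put
$$\delta=f(j+1),\qquad\Delta=(j+1)|J|,$$
and define $h$ by $N\delta^2h^p=N^\gamma$. Then (13) implies (11). Also $h^p\ge1/N$, so
$$\Delta/h^2\le(L+2)N^{2/p-a/2}|I|=o(|I|).\tag{14}$$

For points $x_i$ in the unit ball, take
$$\phi_i=\big(x_*+\sigma\Delta,\ -\sigma\Delta h^{-2}x_ix_i^\top\big),\qquad\text{so that}\qquad\phi_i^\top\theta=x_*+\sigma\Delta\big(1-\|\Gamma x_i\|^2/h^2\big).$$
By (14), these regressors are bounded uniformly in $N$. Moreover, for $\|\Gamma\|\le C_0$ and large $N$, we have $\phi_i^\top\theta\in I$ whenever $\|\Gamma x_i\|>h$. Define
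$$r(z)=G\big(x_*+\sigma\Delta(1-\|z\|^2/h^2)_+\big)-g_0,\qquad r_i=r(\Gamma x_i).$$
Then $|G(\phi_i^\top\theta)-g_0-r_i|\le\rho$. Call the model with means $g_0+r_i$ the *reduced model*. By (13) and Pinsker's inequality, it is within $CN^{-\varepsilon/2}$ of the true model in total variation.

If $x_i\in E(h/L)$, then $|r_i|\ge f(j)\ge\delta/2$. For independent uniform points and fixed $\Gamma$, the volume bound for (12) and the Chernoff bound give
$$\mathcal E:=\sum_{i\le N}r_i^2\ge cN\delta^2(h/L)^p\ge N^{\gamma_1},\tag{15}$$
except with negligible probability. By Fubini's theorem and Markov's inequality, we can fix spread points for which (15) holds outside a set of $\pi$-measure $1/N$. Lemma 3 then applies to the reduced model.

*Step 2: small regret would reveal the signal.* Fix the seed and the state at the start of the block. Let $\hat r_i$ be $\hat y_i-g_0$ clipped to $[-1,1]$. Append to the algorithm a counter for
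$$T=\sum_{i\le N}\big[2\hat r_i(y_i-g_0)-\hat r_i^2\big].$$
Its increments are rounded to multiples of $1/N$, and it enters an absorbing overflow state if some $|y_i-g_0|>N$. The enlarged machine still has $O(N^\beta)$ bits.

When all means equal $g_0$, we have $\mathbb E_0e^{T/2}\le1$. So with probability at least $1-2/N$, the counter does not overflow and ends at or below $2L+1$. This event is determined by the final state. By Lemma 3, in the reduced model with $\theta\sim\pi$,
$$P(T\le2L+2)\ge1-CN^{-\varepsilon/5}.\tag{16}$$

In the reduced model, put $w_i=y_i-g_0-r_i$ and $\mathcal R'=\sum(r_i-\hat r_i)^2$. Then
$$T=\mathcal E-\mathcal R'+2\sum\hat r_iw_i.$$
The variable $\exp\{-\frac14\sum\hat r_iw_i-\frac1{32}\sum\hat r_i^2\}$ has mean at most one. Hence, with probability at least $1-1/N$,
$$2\sum\hat r_iw_i\ge-8L-\tfrac14\sum\hat r_i^2\ge-8L-\tfrac12(\mathcal E+\mathcal R').$$
Together with (16), this gives $\mathcal R'\ge\mathcal E/3-8L$.

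The regret of the block is at least $\mathcal R'/2-N\rho^2$. Returning to the true model and using (15), we obtain
$$\int P_\theta\big(\text{block regret}<N^{\gamma_1}/7\big)\,d\pi\le CN^{-\varepsilon/5}.\tag{17}$$
This holds uniformly in the seed and the starting state.

*Step 3: concatenation.* Choose admissible block lengths with $N_s\ge\exp(N_{s-1}^2)$. Place block $s$ at the times $N_s<k\le2N_s$, and set $\phi_k=0$ at all other times. This sequence does not depend on the algorithm.

Observations between blocks have a law that does not depend on $\theta$. So (17) holds for block $s$ when the algorithm is run from any fixed state at time $2N_{s-1}$. There are at most $2^{CN_{s-1}}$ such states. Summing over them, the probability that block $s$ has regret below $N_s^{\gamma_1}/7$ is at most $C2^{CN_{s-1}}N_s^{-\varepsilon/5}$ for large $s$. This is summable, and the Borel–Cantelli lemma gives (4). ∎

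### D. Proof of Theorem 3

*Part (a).* Put $e_k=|S(\phi_k^\top\theta)-\hat y_k|$, so that $|\mu_k-\hat\mu_k|\le e_k$. If $\phi_k^\top\theta\in[0,1]$, then $|\hat y_k-\phi_k^\top\theta|=e_k$. Otherwise $\mu_k=0$, and hence $\hat\mu_k\le e_k$. In both cases
$$\hat\mu_k|\hat y_k-\phi_k^\top\theta|\le(M+1)e_k.$$
Thus $Q_n(\theta)=O(\mathcal R_n)$. The rounding errors are summable, so $Q_n(\hat\theta_n)\le Q_n(\theta)+O(1)$. With $\tilde\theta_n=\theta-\hat\theta_n$,
$$\lambda_n\|\tilde\theta_n\|^2\le2\sum_{k\le n}(\hat\mu_k^2+e_k^2)(\phi_k^\top\tilde\theta_n)^2\le4Q_n(\theta)+4Q_n(\hat\theta_n)+8M^2\mathcal R_n,$$
which is $O(1+\mathcal R_n)$.

*Part (b).* Choose $\gamma\in(\gamma_0,\min\{1/2,1-\beta\})$, and $\varepsilon>0$ with $\beta+\gamma+\varepsilon\le1$ and $2\gamma+\varepsilon<1$. Define $h$ by $Nh^{p+4}=N^\gamma$. Take $p$ so large that $h^p\le N^{-\gamma-\varepsilon}$ and $h^4N^{\gamma-\gamma_0}\to\infty$. For every power of two $N\ge N_0$, use
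$$\phi_i=(h^2,-x_ix_i^\top)$$
on the block $N<k\le2N$. Set $\phi_k=0$ for $k\le N_0$. The mean response is exactly $r(\Gamma x_i)$, where $r(z)=(h^2-\|z\|^2)_+$. Condition (11) holds with $\delta=h^2$ and $g_0=0$.

We first choose the points so that the system is excited. Fix $\|\Gamma\|\le C_0$. For a unit vector $(s,Q)$, consider $f(x)=sh^2-x^\top Qx$. Since $E(h/2)$ contains a ball of radius $ch$ about the origin, $\sup_{E(h/2)}|f|\ge ch^2$. All norms on quadratic polynomials over the unit ball are equivalent. After a linear change of variables, the mean of $f^2$ over $E(h/2)$ is therefore at least $ch^4$. So for uniform $x_i$,
$$\mathbb E\big[\phi_i\phi_i^\top1\{x_i\in E(h/2)\}\big]\succeq ch^{p+4}I_m.$$
On $E(h/2)$ we have $\mu_i\ge3h^2/4$. By Lemma 6, except with negligible probability,
$$\lambda_{\min}\Big\{\sum_{i\le N}\mu_i^2\phi_i\phi_i^\top\Big\}\ge ch^4N^\gamma.$$
As before, fix spread points for which this holds outside a set of $\pi$-measure $1/N$. The Borel–Cantelli lemma and the monotonicity of $\lambda_n$ give $\lambda_n/n^{\gamma_0}\to\infty$ for $\pi$-almost every $\theta$.

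Now fix the seed. Replace the observations by pure noise one block at a time, starting with the earliest. At each replacement the state entering the block is independent of $\theta$, so Lemma 3 applies. Later blocks cannot increase the total variation distance. Hence, for all $n$,
$$\int\mathrm{TV}\big(\mathcal L_\theta(W_n),\mathcal L_0(W_n)\big)d\pi\le\sum_{N=2^s\ge N_0}2N^{-\varepsilon/5}\le\zeta,$$
provided $N_0$ is large. Under pure noise, $\hat\theta_n$ is independent of $\theta$. So for every $t>0$,
$$P(\hat\theta_n\to\theta)\le\liminf_nP(\|\hat\theta_n-\theta\|\le t)\le\zeta+\sup_\vartheta\pi\{\theta:\|\theta-\vartheta\|\le t\}.$$
The measure $\pi$ has no atoms, so the last term tends to zero as $t\to0$. ∎

### E. Proof of Proposition 1

Let $\theta=(1,\cos\Theta,\sin\Theta)$, with $\Theta$ uniform on the circle. Choose $\varepsilon>0$ with $(1-5\beta-5\varepsilon)/6>\gamma_0$. Divide the circle into $q$ equal arcs, each of length $2h$. A *sweep* applies the regressor $(-\cos h,\cos t,\sin t)$ once for each arc centre $t$. In every second sweep the arcs are rotated by $h$. A block consists of an even number of sweeps, with total length $N$ chosen so that $h\asymp N^{-(1+\beta+\varepsilon)/6}$.

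The mean response $(\cos(\Theta-t)-\cos h)_+$ is at most $h^2$, and it vanishes outside the arc. In any two consecutive sweeps, some centre is within $h/2$ of $\Theta$. So the signal energy of the block is at least
$$cNh^5\asymp N^{(1-5\beta-5\varepsilon)/6}.$$

Use the bounded likelihood ratios (10) as the functions $u_i$. Within a sweep they have disjoint supports in $\Theta$. The density of a sweep is therefore $1+U_{1,q}$, with $|U_{1,q}|\le1/2$, and condition $(1,\nu)$ holds with $\nu=CL^2h^5$.

From a fixed starting state, the state $W$ after a sweep has density $1+X$ relative to pure noise, where $X=\mathbb E_0[U_{1,q}\mid W]$. We have $-\mathbb E_0\log(1+X)\le\mathbb E_0X^2$. Apply Lemma 1 and the chain rule over the $N/q$ sweeps. The relative entropy of $\mathcal L_0(W_N)$ with respect to $\mathcal L_\theta(W_N)$, averaged over $\Theta$, is at most
$$(N/q)\cdot8B\nu\le CL^2N^{1+\beta}h^6\le CL^2N^{-\varepsilon}.$$
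By Pinsker's inequality, the conclusion of Lemma 3 holds for the final state. Steps 2 and 3 of the proof of Theorem 2 now apply, with the reduced model equal to the true one. ∎

## V. Conclusion

For a known monotone sensor, the price of recursion is governed by the single number $\kappa(G)$. The critical regret exponent with $O(n^\beta)$ bits is $\min\{\kappa(G)/2,1-\beta\}$. For a saturation followed by noise, the same exponent is the threshold of excitation for consistency.

These exponents are sharp over the class of all finite dimensions, and the exact exponent in a prescribed dimension remains open. Our algorithms are designed to save memory, and we make no claim about their running time. It would also be interesting to treat unknown or non-monotone characteristics.

## Appendix I

We compute the index in four cases. Throughout, $I,J\subset[-R,R]$ are adjacent, with $G(I)\le\rho<1$ and $|J|\le\rho^a|I|$.

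**Example 1.** If the slope of $G$ is locally bounded away from zero, then $G(J)\le C|I|\le C\rho$. So $\kappa=0$.

**Example 2.** Let $G$ be infinitely differentiable, and let $x_*$ be the common endpoint. Let $I'\subset I$ be adjacent to $J$, with $|I'|=|J|$. On $I'\cup J$, the function $G-G(x_*)$ differs from its Taylor polynomial of degree $\lceil1/a\rceil$ by $O(\rho)$. The polynomial is $O(\rho)$ on $I'$, and hence on $J$ by equivalence of norms. So $G(J)=O(\rho)$ and $\kappa=0$.

**Example 3.** Let $G(x)=x^r$ for $x\ge0$ and $G(x)=-|x|^s$ for $x<0$, where $1\le r\le s$. Then $|I|\le C\rho^{1/s}$. If $I$ is at distance at least $2|I|$ from the origin, the slopes on $I\cup J$ are comparable, and $G(J)\le C\rho$. Otherwise $J\subset[-4|I|,4|I|]$, and $G(J)\le C\rho^{r/s}$. Conversely, $I=[-\rho^{1/s},0]$ and $J=[0,\rho^{a+1/s}]$ give $G(J)=\rho^{ra+r/s}$. Letting $a\downarrow0$ gives $\kappa=1-r/s$. So even a strictly increasing sensor can have a positive index.

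**Example 4.** Suppose $G$ is constant on an interval and has slope bounded away from zero on an adjacent one. Then $\omega_R(\rho,\rho^a)\ge c\rho^a$ for large $R$, so $\kappa=1$. This covers the saturation, the ReLU and the dead zone. It also covers the binary sensor of Remark 1 when the noise density jumps at the edge of a gap.

## Appendix II

**Lemma 4** ([21, Ch. 3]). A convex body $K\subset\mathbb R^m$ has a unique enclosing ellipsoid $\{\bar\theta+Az:\|z\|\le1\}$ of least volume, and $K\supset\{\bar\theta+Az:\|z\|\le1/m\}$. For a unit vector $v$, the set $\{z:\|z\|\le1,\ v^\top z\ge-1/(2m)\}$ lies in an ellipsoid whose volume is at most $1-c_m$ times that of the unit ball, where $c_m>0$.

**Lemma 5** ([22]). If $B\ge2$ and $\{X_i\}$ is a martingale difference sequence in $L^B$, then $\|\sum_iX_i\|_{L^B}^2\le(B-1)\sum_i\|X_i\|_{L^B}^2$.

**Lemma 6** ([23]). Let $X_i$ be independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le C$ and $\sum_i\mathbb EX_i\succeq\lambda I_m$. Then $P(\lambda_{\min}\{\sum_iX_i\}\le\lambda/2)\le me^{-\lambda/(8C)}$.

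## References

[1] L. Zhang and L. Guo, "Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation," arXiv:2207.02422.

[2] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[3] L. Zhang, Y. Zhao and L. Guo, "Identification and adaptation with binary-valued observations under non-persistent excitation condition," *Automatica*, vol. 138, 110158, 2022.

[4] L. Zhang and L. Guo, "Asymptotically efficient adaptive identification under saturated output observation," arXiv:2309.09454.

[5] S. Kakade, A. Kalai, V. Kanade and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," in *Proc. NIPS*, 2011.

[6] I. Doron-Arad, I. Mehalel and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172.

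[7] H. Li, "Adaptive control for general nonlinear stochastic systems," arXiv:2610.35182.

[8] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[9] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NIPS*, 2014.

[10] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[11] S. Garg, P. K. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise," arXiv:2107.02320.

[12] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

[13] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[14] "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

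[15] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[16] A. Munteanu, C. Schwiegelshohn, C. Sohler and D. P. Woodruff, "On coresets for logistic regression," in *Proc. NeurIPS*, 2018.

[17] A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff, "Streaming complexity of SVMs," in *Proc. APPROX/RANDOM*, 2020.

[18] M. C. Cohen, I. Lobel and R. Paes Leme, "Feature-based dynamic pricing," *Management Science*, vol. 66, 2020.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[20] M. A. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," in *Proc. FOCS*, 2018.

[21] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, pp. 146–163, 2009.

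[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
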